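# Totally Unimodular Stochastic Programs with Fractional Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic integer program with a totally unimodular extensive form is a linear program in disguise, provided that its right-hand side is integral. We determine what happens without that proviso. Let $T$ and $W$ hold the columns of the integer and the continuous variables of a mixed-integer program, and let $B_q$ be the extensive-form matrix with $q$ scenarios built from them. For fixed $q$ and $D$, consider the programs in which $B_q$ is totally unimodular and the right-hand side consists of multiples of $1/D$. We prove that this class is solvable in polynomial time if $q\ge\min\{D,3\}$, and is strongly NP-hard otherwise. The central case is $q=D=2$, which contains weighted matching in general graphs as well as all totally unimodular integer programs. When $B_3$ is totally unimodular, two-stage programs with fixed $T$ and $W$, integer first stage and continuous recourse are solvable in polynomial time for any list of rational scenarios.

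*Key words:* Stochastic Integer Programming; Total Unimodularity; Mixed-Integer Programming; Matching; Discrete Convexity

---

## 1. Introduction

We study two-stage programs with an integer first stage and continuous recourse:

$$\min\; c^Tx+\sum_{k=1}^K p^k(d^k)^Ty^k \tag{1}$$

subject to

$$Tx+Wy^k\ge h^k,\quad 1\le k\le K, \tag{2}$$

$$x\in\mathbb Z_+^{n_1},\quad y^k\in\mathbb R_+^{n_2},\quad 1\le k\le K. \tag{3}$$

All data are rational, and the scenarios are listed explicitly. For $q\ge1$, let

$$B_q=\begin{pmatrix}T&W&&\\ \vdots&&\ddots&\\ T&&&W\end{pmatrix}$$

have $q$ block rows, so that $B_K$ is the matrix of (2).

Kong, Schaefer and Ahmed [11] gave conditions under which an extensive form is *totally unimodular* (TU). For integral right-hand sides, such a program is solved by its linear relaxation. With fractional demands or capacities this fails, and the constraints cannot be rounded because the recourse is continuous. We ask whether total unimodularity still makes the problem tractable.

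The answer depends on how many scenarios total unimodularity survives. We state it for $K=1$, where (1)–(3) is an arbitrary mixed-integer program.

**Theorem 1** *Fix positive integers $q$ and $D$. Consider the instances of (1)–(3) with $K=1$ in which $B_q$ is TU and $Dh^1$ is integral. This class is solvable in polynomial time if $q\ge\min\{D,3\}$. Otherwise it is strongly NP-hard.*

| | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| $B_1$ is TU | polynomial | NP-hard | NP-hard |
| $B_2$ is TU | polynomial | **polynomial** | NP-hard |
| $B_3$ is TU | polynomial | polynomial | polynomial |

The hypothesis on $B_q$ can be tested in polynomial time [15]. The theorem also applies to the more general model of [11], with random matrices and mixed-integer recourse: take for $T$ all integer columns of the extensive form, and for $W$ all continuous ones. With continuous recourse, $B_q$ is then the extensive form in which every scenario is listed $q$ times.

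Mixed-integer programs with TU matrices have been studied mainly in network cases. Conforti et al. [3] proved NP-completeness for flows with half-integral data, which is the entry $q=1$, $D=2$. For TU matrices with at most two nonzeros per row, they gave an extended formulation whose size is polynomial for fixed $D$. Del Pia and Zambelli [7] described the integer hull in the half-integral case of that class, and Zambelli [19] recently gave a strongly polynomial algorithm for all rational right-hand sides. For such matrices every $B_q$ is TU, so they belong to the last row of the table.

Our main contribution is the entry $q=D=2$. After scaling, it is a TU integer program with $n_1$ parity constraints. The algorithms of [1, 13] for general TU matrices concern a single congruence. The entry also contains weighted matching (Example 1). Its proof shows that the exchange of the two scenarios acts on each large indecomposable piece of $B_2$ in one of two ways, leading to submodular minimization or to matching. The last row uses more familiar tools, and we prove it in full to complete the classification.

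We borrow several ideas. Pure lattices were used in discrete convexity by Danilov and Koshevoy [5], and gluing along a flat goes back to Brylawski [2]. Passing tables along Seymour's decomposition [17] follows Artmann et al. [1]. The link between antisymmetric flows and matching is due to Tutte [18].

Section 2 collects tools. Section 3 decomposes programs with $B_2$ TU, and Section 4 optimizes them. Section 5 treats $B_3$. Section 6 proves the hardness statements, and Section 7 concludes.

## 2. Unimodular Families and Their Copies

Let $L$ be a lattice, whose elements we call *forms*. A *point* $z$ is a linear functional on its span, with values written $uz$. It is *integer* if it is integral on $L$. We write $\mathbb ZS$ for the lattice generated by $S$. A sublattice is *pure* if it equals the intersection of $L$ with its span.

**Definition 1** *A finite spanning family $U\subseteq L$ is* unimodular *if $\mathbb ZS$ is pure for every $S\subseteq U$.*

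An integer matrix is TU exactly when its rows and the unit vectors form a unimodular family. A point $t$ is *conformal* to $z$ if $ut$ lies between $0$ and $uz$ for all $u\in U$. A primitive integer point is *elementary* if the members of $U$ vanishing on it span a hyperplane. A *triangle* is a set $\{g,g',g-g'\}$ of rank two, up to signs. We use standard matroid terminology and the following facts [14, 15].

* **(U1)** The *cell* $\{\zeta:\lfloor uz\rfloor\le u\zeta\le\lceil uz\rceil,\ u\in U\}$ of any point $z$ is an integral polytope.
* **(U2)** Elementary points take values $0,\pm1$ on $U$, and circuits have dependencies with coefficients $\pm1$. Every integer point is a conformal sum of elementary points. Every integer dependency is a conformal sum of signed circuits.
* **(U3)** A unimodular family is determined by its matroid, up to signs and lattice isomorphism.

A function $f:\mathbb Z^r\to\mathbb R\cup\{\infty\}$ is *$L^\natural$-convex* if
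$$f(\lfloor (s+t)/2\rfloor)+f(\lceil (s+t)/2\rceil)\le f(s)+f(t)\quad\text{for all } s,t.$$
We need one property of such functions [12, Chapter 7].

* **(L)** The convex closure of an $L^\natural$-convex function is $\bar f(t)=\int_0^1f(\lfloor t+\theta\mathbf 1\rfloor)\,d\theta$. If $\bar f(t)$ is finite, then $\bar f$ is affine on the cell of $t$ for the forms $t_i$ and $t_i-t_j$.

For our program, $U$ consists of the rows of $(T\,|\,W)$ and the unit vectors. Let $F$ be the span of the unit vectors of $x$, and let $X=U\cap F$. Form $L^{(q)}$ from $q$ copies of $L$ by identifying their sublattices $L\cap F$. Its points are the $q$-tuples of points that agree on $F$. Superscripts denote copies. Then $B_q$ is TU exactly when $U^1\cup\dots\cup U^q$ is unimodular in $L^{(q)}$.

For a subset $S$ of a family of vectors, let $\Gamma_S$ be the space of dependencies supported in $S$. A circuit $C$ is an *ear* of $S$ if it meets $S$ and $\dim\Gamma_{S\cup C}=\dim\Gamma_S+1$. If $C'$ is an ear of a circuit $C$, eliminating a common element gives a third circuit in $C\cup C'$.

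**Lemma 1** *If the matroid of $E$ is connected and $\emptyset\ne S\subseteq E$, then $\Gamma_E$ is spanned by $\Gamma_S$ and the ears of $S$.*

Proof: Let $C\not\subseteq S$ be a circuit meeting $S$. Modulo the span of $S$, its dependency is a combination of circuits contained in $C\setminus S$. Each extends to a circuit of $E$ by adding elements of $S$. At least one element must be added, by minimality of $C$. So $C$ is a combination of ears and a member of $\Gamma_S$.

Now let $C$ be disjoint from $S$. Some circuit meets both $C$ and $S$. Applying the first paragraph to it, with $C$ in place of $S$, gives an ear $C'$ of $C$ that meets $S$. A third circuit in $C\cup C'$ also meets $S$, and $C$ is a combination of these two. □

## 3. Decomposing Programs with Two Totally Unimodular Scenarios

The decomposition needs a slightly larger class of objects. In Sections 3 and 4, zero forms are discarded and parallel members of $U$ are identified.

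**Definition 2** *A* marked system *$(U,F,Y)$ consists of a unimodular family $U$, a subspace $F$ spanned by $X=U\cap F$, and a set $Y\subseteq U\setminus X$ of* marked *forms, such that the* double
$$\hat U=U^1\cup U^2\cup\{u^1-u^2:u\in Y\}$$
*is unimodular in $L^{(2)}$.*

We call $u^1-u^2$ the *mark* of $u$. Marks of different forms count as different members of $\hat U$. If $B_2$ is TU, then $(U,F,\emptyset)$ is a marked system.

A partition $(P,P')$ of a unimodular family has *interface* $G=\operatorname{span}P\cap\operatorname{span}P'$ and *order* $\dim G$. The order equals $\operatorname{rank}P$ minus the dimension of the space of points vanishing on $P'$. The partition is a *split* if neither part spans. For $S\subseteq P$ and $S'\subseteq P'$, the lattices

$$(\mathbb ZS\cap G)+\mathbb ZS'\qquad\text{and}\qquad(\mathbb ZS\cap G)+(\mathbb ZS'\cap G) \tag{4}$$

are pure, being the intersections of $\mathbb Z(S\cup S')$ with $\operatorname{span}P'$ and with $G$.

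For order 0, 1 or 2, a *frame* is respectively the empty set, a single form, or a triangle, that generates $L\cap G$. The part $P$ *realizes* the subspaces $\operatorname{span}S\cap G$ with $S\subseteq P$. The first lattice in (4) gives the following.

**Lemma 2** *If $P$ realizes the line of each member of a frame $N$, then $P'\cup N$ is unimodular in $L\cap\operatorname{span}P'$.*

**Lemma 3** *Suppose $U$ has no split of order at most 1, and $(P,P')$ is a split of order 2. Then $P$ and $P'$ realize the same three lines, and these are the lines of a frame.*

Proof: Let $P_0$ be a connected component of $P\setminus G$ modulo $G$. Then $(P_0,U\setminus P_0)$ is a split whose interface lies in $G$, and hence equals $G$. So $\lambda\mapsto\sum_u\lambda_uu$ maps the dependencies of $P_0$ modulo $G$ onto $G$. Take a circuit with nonzero image. By Lemma 1 it has an ear with independent image. These two circuits and a third in their union realize three distinct lines. Likewise $P'$ realizes at least three lines.

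Represent lines by primitive vectors of $L\cap G$. By (4), $|\det(a,b)|\le1$ when $P$ realizes $a$ and $P'$ realizes $b$. If two lines $a,a'$ of $P$ had determinant $\delta\ge2$, each line of $P'$ would be $(a\pm a')/\delta$, leaving only two. So the lines of $P$ have pairwise determinant $\pm1$. Reduction modulo 2 shows that at most three lines can have this property. Hence they form a frame, and every line of $P'$ is among them. □

The next lemma makes a split of the double symmetric in the two scenarios.

**Lemma 4** *Suppose $\operatorname{rank}(X\cup Y)\ge5$ and $U$ has no split of order at most 1. From a split of $\hat U$ of order at most 2, one can construct a split $(P,P')$ of $U$ of order 2 such that $P\cap(X\cup Y)=\emptyset$ or $G\subseteq F$.*

Proof: Let $(S,\hat U\setminus S)$ be the given split. For $u\in Y$, two of $u^1,u^2,u^1-u^2$ lie on one side. Moving the third to that side preserves the split and does not increase its order. So assume each such triple lies on one side.

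Put $S_i=\{u:u^i\in S\}$. Then $S_1$ and $S_2$ agree on $X\cup Y$. Let $I$ be the space of points $(z^1,z^2)$ vanishing outside $S$.

*Case 1: both components of every member of $I$ vanish on $X\cup Y$.* Then $I=I_1\times I_2$, where $I_i$ consists of the points vanishing outside $S_i\setminus(X\cup Y)$. Say $I_1\ne0$, and put $P=S_1\setminus(X\cup Y)$. The points of $0\times I_2$ vanish on $P^1$ and are determined by their values on $S$. Thus $\operatorname{rank}S\ge\operatorname{rank}P+\dim I_2$, and $(P,U\setminus P)$ has order
$$\operatorname{rank}P-\dim I_1\le\operatorname{rank}S-\dim I\le2.$$
The set $U\setminus P$ does not span, since $I_1\neq0$. Nor does $P$, since $U\setminus P$ has rank at least 5. This is the required split. The same argument applies with $\hat U\setminus S$ in place of $S$.

*Case 2: Case 1 holds for neither side.* Let $\hat S_i$ consist of both copies of $S_i$ and the associated marks, and put $F_i=F\cap\operatorname{span}S_i$. Then
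$$\operatorname{rank}S=\operatorname{rank}S_1+\operatorname{rank}S_2-\dim(F_1\cap F_2),\qquad \operatorname{rank}\hat S_i=2\operatorname{rank}S_i-\dim F_i .$$
So $\operatorname{rank}\hat S_1+\operatorname{rank}\hat S_2\le2\operatorname{rank}S$, and likewise for the complements. The orders $o_i$ of $(\hat S_i,\hat U\setminus\hat S_i)$ therefore satisfy $o_1+o_2\le4$.

Some member of $I$ has a component that is nonzero on $X\cup Y$. If it is nonzero on $X$, both components are nonzero. Otherwise $S$ contains a marked triple. Hence $U\setminus S_i$ spans for at most one $i$, and for that $i$ we have $o_i=\operatorname{rank}\hat S_i\ge2$. The symmetric statement holds for the other side.

Suppose neither $(S_i,U\setminus S_i)$ is a split. Then $o_1=o_2=2$, and for some $i$ both $S_i$ and $U\setminus S_{3-i}$ have rank at most 2. These sets cover $X\cup Y$, a contradiction.

An index that does not give a split has $o_i\ge2$. So some index gives a split with $o_i\le2$. Its interface $G$ has dimension at least 2, while $\dim(G^1+G^2)\le o_i$. Thus $\dim G=2$ and $G^1=G^2$, that is, $G\subseteq F$. □

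Call a split of $U$ *usable* if it has minimum order and this order is at most 1, or if it comes from Lemma 4. Both parts realize a common frame $N$. We make $P\cup N$ and $P'\cup N$ into *pieces* by the first rule that applies.

* **(a)** One part, named $P$, avoids $X\cup Y$. Then $P\cup N$ gets the zero subspace and no marked forms, while $P'\cup N$ keeps $F$ and $Y$.
* **(b)** $G\subseteq F$. Each piece gets the intersections of $F$ and $Y$ with its span.
* **(c)** In the remaining case $N=\{g\}$ with $g\notin F$. Proceed as in (b), and also mark $g$ in both pieces.

**Lemma 5** *The pieces are marked systems. An elementary point of $U$ restricts on each piece to zero or to an elementary point.*

Proof: Both families are unimodular by Lemma 2. In (a), the double of $P\cup N$ is a direct sum. The double of $P'\cup N$ arises from $\hat U$ by applying Lemma 2 to $P^1$ and then to $P^2$. The interfaces are $G^1$ and $G^2$, because $F\subseteq\operatorname{span}P'$.

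In (b) and (c), by symmetry we treat only $P'\cup N$. The space $F\cap\operatorname{span}P'$ is spanned by $X\cap P'$ and $N\cap F$. Since $F$ is the sum of its intersections with the spans of the two parts, the doubled partition has order $2\dim G-\dim(F\cap G)$. Its interface is therefore $G^1+G^2$. In (b), $P^1$ realizes $N$, and Lemma 2 applies.

In (c), each side realizes the lines of $g^1$ and $g^2$, so $\{g^1,g^2,g^1-g^2\}$ is a frame by (4). It remains to realize $g^1-g^2$. As $U$ has no split of order 0, $P\cup\{g\}$ is connected. Any two of its elements lie in a common cocircuit, so it has an elementary point $z$ that is nonzero on $g$ and on some $u\in P\cap(X\cup Y)$.

Consider the members of the doubled $P$ that vanish at $(z,z)$. A point vanishing on all of them has the form $(\alpha z,\beta z)$. Agreement on $u\in X$, or the mark of $u\in Y$, forces $\alpha=\beta$. So these members span the kernel of $(z,z)$, which meets the interface in the line of $g^1-g^2$.

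Finally, let an elementary point have zero sets $S\subseteq P$ and $S'\subseteq P'$. Its kernel meets $\operatorname{span}P'$ in $\operatorname{span}S'+(\operatorname{span}S\cap G)$, which is spanned by members of $P'\cup N$. A nonzero restriction takes a value $\pm1$, so it is primitive. □

We now describe the systems that do not decompose.

**Theorem 2** *Let $(U,F,Y)$ be a marked system with $U\ne X$ and $\operatorname{rank}(X\cup Y)\ge6$, whose double has no split of order at most 2. Then the members of $\hat U$, with parallel ones identified, are the edges of a simple 3-connected graph $H$. This graph has an involutive automorphism $\pi$ exchanging $u^1$ and $u^2$, and one of the following holds.*

*(i) The forms are the potential differences along the edges. The set $X$ forms a connected graph on the fixed vertices of $\pi$.*

*(ii) The forms are the edge values of a circulation, and exchanging the scenarios acts as $-\pi$. Edges of $X$ are reversed by $\pi$. Each triangle of $\hat U$ is the set of edges at a vertex of degree 3.*

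*In both cases, for $u\in Y$ the edge $u^1$ has a fixed end.*

Proof: Seymour's theorem [17] says that a 3-connected regular matroid is graphic, cographic or $R_{10}$, unless it has a 3-separation with at least four elements on each side. In a simple regular matroid, such a separation is a split of order at most 2, and so is any 1- or 2-separation. Since $R_{10}$ has rank 5, the simplification of $\hat U$ is graphic or cographic, with a simple 3-connected graph $H$. By (U3), the forms are potential differences or circulation values.

Let $\sigma$ exchange the two scenarios. Its trace is $\dim F$. The only members of $\hat U$ that are eigenvectors of $\sigma$ are those of $X$, with eigenvalue $1$, and the marks, with eigenvalue $-1$. By Whitney's theorem [14], the permutation of edges induced by $\sigma$ comes from an automorphism $\pi$ of $H$. Since the matroid is connected, $\sigma=\pm\pi$. Let $\nu$ be the number of fixed vertices.

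*Potential differences.* The trace of $\pi$ is $\nu-1$. If $\sigma=-\pi$, then $\dim F=1-\nu$, so $\nu\le1$ and $\dim F\le1$. A mark would have two fixed ends, so $Y=\emptyset$, contrary to the rank assumption. Hence $\sigma=\pi$. Edges of $X$ join fixed vertices, and $\dim F=\nu-1$ shows that they connect all of them. For $u\in Y$, the edges $u^1,u^2$ lie in a 3-cycle, and their common end is fixed. This is (i).

*Circulations.* Suppose $\sigma=\pi$. Then $\pi$ fixes the edges of $X$ pointwise and reverses the marks, say $\mu$ edges. Its trace on circulations is $|X|-\mu-\nu+1$. Also $\dim F=|X|-\kappa+1$, where $\kappa$ is the number of components of $H\setminus X$. So $\kappa=\mu+\nu$.

If $X=\emptyset$, this gives $|Y|=\mu\le1$, a contradiction. Otherwise every component contains a fixed vertex, hence exactly one, and all edges leaving the component are at that vertex. As $H$ has no cut vertex, each component is a single vertex. Then $U=X$, again a contradiction.

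Hence $\sigma=-\pi$, and the edges of $X$ are reversed. A triangle of $\hat U$ is a cut with three edges. If both shores had at least two vertices, both would contain cycles, since all degrees are at least 3. That would give a split of order at most 2. So the cut is the set of edges at a vertex. A marked triple is invariant under $\pi$, so its vertex is fixed. This is (ii). □

## 4. Optimizing with Half-Integral Right-Hand Sides

A point of a marked system is *admissible* if it is integer and even on $X$. We minimize sums of the following functions over admissible points.

**Definition 3** *Let $J\subseteq U$ be a single form or a triangle. Let $f$ be a function of the values on $J$ of an integer point, defined only for even values if $J\subseteq X$. Suppose $f$ is given by a finite rational table and equals $\infty$ elsewhere. We call $f$ a* convex term *if*

$$f(s+t)+f(s+\delta-t)\le f(s)+f(s+\delta) \tag{5}$$

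*whenever $t$ is conformal to $\delta$ on $J$. If $J$ is a single marked form, we call $f$ a* marked term *if (5) holds for conformal $t$ whenever $t$ is even or $\delta$ is odd.*

Taking $t=\lfloor\delta/2\rfloor$ shows that a convex term is $L^\natural$-convex in the coordinates $g,g'$, after halving them if $J\subseteq X$. Marked terms need not be convex.

An *instance* is a marked system with a sum of terms that bounds every form. Its *value function* on a set $J$ is the minimum over admissible points with prescribed values on $J$.

**Lemma 6** *The value function on a marked form is a marked term. The value function on a form or triangle $J$ is a convex term if $J\subseteq X$ or if $X\cup Y=\emptyset$.*

Proof: Let $z$ and $z+w$ be optimal for the values $s$ and $s+\delta$. Choose an integer point $w^1$ in the cell of $w/2$, and put $w^2=w-w^1$. Then $|uw^1-uw^2|\le1$ for all $u$, and the two values are equal when $uw$ is even. In particular, $(w^1,w^2)$ is an integer point of the double. Write it as a conformal sum of elementary points of $\hat U$.

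Let $(v^1,v^2)$ be any subsum, and put $v=v^1+v^2$. Then $v$ is admissible and conformal to $w$. If $u$ is marked and $uw$ is even, conformality on its mark makes $uv$ even. So every term satisfies (5) for this exchange, and $z+v$ and $z+w-v$ together cost no more than $z$ and $z+w$.

It remains to find a subsum with $v=t$ on $J$. On a triangle, arrange the signs and order so that $\delta=(a,b,a+b)$ with $a,b\ge0$. If $J\subseteq X$, each summand contributes $0$, $(2,0,2)$ or $(0,2,2)$ to $v$. If $X\cup Y=\emptyset$, each summand lies in one copy and contributes $0$, $(1,0,1)$ or $(0,1,1)$. Either way every required $t$ occurs. A single form is treated in the same way.

For a marked form with $\delta\ge0$, there are $\lfloor\delta/2\rfloor$ summands contributing 2, and one contributing 1 if $\delta$ is odd. Again every required $t$ occurs. □

To use a matching algorithm, we must express terms on triangles as flows. The construction below is in the spirit of the planar path models for discretely concave functions [6].

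**Lemma 7** *Let $f$ be finite on $\{(a,b)\in\mathbb Z^2_+:a+b\le m\}$. Put*
$$\alpha_{\ell j}=f(\ell-j,j)-f(\ell-j-1,j),\qquad \beta_{\ell j}=f(\ell-j,j)-f(\ell-j,j-1),$$
$$\gamma_{\ell j}=\beta_{\ell j}-\beta_{\ell-1,j}=\alpha_{\ell j}-\alpha_{\ell-1,j-1}.$$
*Suppose $\gamma\ge0$, $\alpha_{\ell j}$ is nonincreasing in $j$, and $\beta_{\ell j}$ is nondecreasing in $j$. Then there is a network of size $O(m^2)$ in which sending $a$ units from one source and $b$ from another to a sink has minimum cost $f(a,b)-f(0,0)$.*

Proof: Take nodes $(\ell,j)$ of capacity one, in *columns* $1\le\ell\le m$ and *levels* $0\le j\le\ell$. The arcs are:

* from the first source to $(\ell,0)$, at cost $\alpha_{\ell0}$;
* from the second source to $(j,j)$, at cost $\beta_{jj}$;
* horizontal arcs $(\ell-1,j)\to(\ell,j)$ for $1\le j<\ell$, at cost $\gamma_{\ell j}$;
* free arcs $(\ell,j)\to(\ell,j-1)$, and free arcs from level 0 to the sink.

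Send the first source's units through columns $1,\dots,a$. Send the $j$th unit of the second along level $j$ to column $a+j$, and then down. This costs $f(a,b)-f(0,0)$.

Now take any integral flow, and number the $b$ paths from the second source by their entry nodes. By planarity, later paths lie above and to the right of earlier ones. Reaching $(\ell,j)$ from this source costs at least $\beta_{\ell j}$, with equality along level $j$. So we may replace the part of path $j$ before it first reaches level $j$ by the horizontal path from $(j,j)$. The paths remain disjoint. Their entry arcs now cost $f(0,b)-f(0,0)$.

Fix $k\le m-b$, and let $j_0$ be the number of these paths with fewer than $k$ horizontal arcs. They are paths $1,\dots,j_0$. The $k$th node of level 0 that the $b$ paths leave free is in column $k+j_0$. For $j>j_0$, the $k$th horizontal arc of path $j$ enters column $k+j$ at some level $i_j\le j$. These levels increase strictly with $j$, since paths $j$ and $j+1$ both visit column $k+j$. By monotonicity of $\alpha$,
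$$\alpha_{k+j_0,0}+\sum_{j=j_0+1}^b\left(\alpha_{k+j,i_j}-\alpha_{k+j-1,i_j-1}\right)\ge\alpha_{k+b,b}=f(k,b)-f(k-1,b).$$
The left side is the cost of the arc from the first source to the $k$th free node, plus that of all $k$th horizontal arcs. The right side is nondecreasing in $k$. Sum over the $a$ free nodes that are used, and discard the other horizontal costs, which are nonnegative. The result is at least $f(a,b)-f(0,b)$. □

**Lemma 8** *An instance can be solved in time polynomial in its size and the lengths of its ranges in each of these cases: $U=X$; $\operatorname{rank}(X\cup Y)\le5$; $U$ is connected and satisfies the hypotheses of Theorem 2.*

Proof: If $U=X$, halve all values. If the rank is at most 5, enumerate the values on $X\cup Y$. Only convex terms remain, with no parity conditions. Minimize the sum of their convex closures by linear programming. By (L), the objective is affine on the cell of a minimizer. The minimizer lies in the relative interior of its cell, so any vertex of the cell is optimal. It is integer by (U1).

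*Case (i) of Theorem 2.* The edges of $U^1$ form a connected graph containing a fixed vertex, whose potential we set to zero. Admissible points are then the integer potentials that are even at all fixed vertices.

For two such potentials $z,z'$, the vector $t=(z'-z)^+$ is conformal to $z'-z$ on every edge. A marked edge has a fixed end, so $t$ is even on that edge whenever $z'-z$ is. By (5), every term is submodular in the potentials.

A sum of tabulated submodular functions of at most three variables, each ranging over a finite chain, is minimized by a linear program [10]. The program assigns a distribution to the arguments of each term, with consistent marginals. A common quantile of these marginals is optimal, because comonotone couplings minimize submodular expectations.

*Case (ii).* We use the theorem of Edmonds and Johnson [8; 16, Chapter 36]: an integer program with equations and bounds is solvable in polynomial time if its integer matrix has absolute column sums at most 2.

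Integer points $z$ correspond to the points $(z,z)$ of the double, that is, to the integer circulations negated by $\pi$. For these, conservation is automatic at fixed vertices, and is the same condition at $v$ and at $\pi v$. Use a variable $r_u=uz$ for each $u\in U$, and one equation for each pair $\{v,\pi v\}$ of distinct vertices. Each column has absolute sum at most 2. The sum is at most 1 for $u\in X\cup Y$. For $u\in X$, substitute $r_u=2x_u$. We add the terms without exceeding the bound on column sums.

A convex term on one form is modeled by splitting its variable into 0–1 variables with increasing costs. So is a marked term that is finite only on values of one parity, after substituting $r_u=2x_u$ or $r_u=2x_u+1$.

By (5), any other marked term is finite exactly on an interval $[r_0,r_0+m]$. Its increments $c_i=f(r_0+i)-f(r_0+i-1)$ satisfy $c_i\le c_{i+2}$. Introduce 0–1 variables $\xi_i,\eta_i$, with cost $\sum c_i\xi_i$ and equations
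$$r_u=r_0+\sum_{i=1}^m\xi_i,\qquad \xi_i+\eta_{i-1}+\eta_i=1\quad(1\le i\le m),$$
where $\eta_0=0$. The $k$th index with $\xi_i=1$ is at least $k$ and has the parity of $k$. Every initial segment of indices is feasible. So the minimum cost is $f(r_u)-f(r_0)$.

A triangle of $U$ is the set of edges at a vertex $v$ of degree 3. At most one of these edges is reversed by $\pi$, so the triangle is not contained in $X$. Hence it is not invariant under $\pi$, and $v$ is not fixed. Let $a,b,-a-b$ be its three flows into $v$. By (5), its term is $M^\natural$-convex in $(a,b)$ in the sense of [12]. Its infimal convolution with $M\|\cdot\|_1$ is finite and still $M^\natural$-convex [12, Chapter 6]. For a large $M$ of polynomial size, this only replaces $\infty$ by a prohibitive cost. The three hypotheses of Lemma 7 are the $M^\natural$-exchange inequalities for the differences $(1,1)$, $(2,-1)$ and $(-1,2)$. After shifting $a$ and $b$ by constants, replace the equation of $v$ by that network. □

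**Theorem 3** *If $B_2$ is TU and $2h$ is integral, then*
$$\min\{c^Tx+d^Ty:\ Tx+Wy\ge h,\ x\in\mathbb Z_+^{n_1},\ y\in\mathbb R_+^{n_2}\}$$
*can be solved in polynomial time.*

Proof: Since $W$ is TU, we may take $y$ half-integral. With $z=(2x,2y)$ and $n=n_1+n_2$, the task is to optimize over admissible points with $(T\,|\,W)z\ge2h$ and $z\ge0$. If the linear relaxation is infeasible we are done. If it is unbounded, it suffices to solve the problem with zero objective. So let $z^*$ be an integer optimum of the relaxation.

*Ranges.* We use the proximity argument of Cook et al. [4]. Let $z$ be an admissible optimum nearest to $z^*$. Write $z-z^*$ as a conformal nonnegative combination of at most $n$ elementary points. If one of them, $e$, had coefficient at least 2, then $z^*+2e$ would be feasible, so $e$ would have nonnegative cost. Then $z-2e$ would be a nearer admissible optimum. We may therefore impose $\|z-z^*\|_\infty\le2n$. The constraints and the objective now form an instance with convex terms on single forms.

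The coordinate points of $\mathbb Z^n$ are elementary. By Lemma 5 and induction, every form created by repeated splitting is a vector in $\{0,\pm1\}^n$. We give every form $u$ the range $|uz-uz^*|\le2n^2$. This excludes no solution of the original instance, and it keeps all tables of polynomial size.

*Recursion.* A call receives an instance and a *root* $J$, which is empty or is a set as in Lemma 6. It returns the value function on $J$, subject to all ranges added along the way, together with minimizers.

If $U=X$ or $\operatorname{rank}(X\cup Y)\le5$, apply Lemma 8 for each value on $J$. Otherwise search for a usable split, first in $U$ and then through $\hat U$ and Lemma 4. If there is none, Lemma 8 applies again. Splits of order $k\le2$ are found in polynomial time: fix $k+1$ independent forms on each side, and minimize the order, which is submodular.

Given a usable split, name its parts so that $J\subseteq\operatorname{span}P'$. This is consistent with rule (a), since here $J\subseteq X\cup Y$. Every triangle has two members on one side, so every term lies in one of the pieces. Assign to $P'\cup N$ the terms that lie in its span, and assign the others to $P\cup N$.

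Call the procedure on $P\cup N$ with root $N$. By Lemma 6 the result is a term for $P'\cup N$, convex under rules (a) and (b) and marked under rule (c). Add it, and call the procedure on $P'\cup N$ with root $J$. This is correct because admissible points of $U$ are exactly the pairs of admissible points of the pieces that agree on $N$.

A system of rank $r$ splits into two of smaller rank, and their ranks sum to at most $r+2$. By induction the recursion has at most $\max\{1,n-2\}$ leaves. Finite table entries are sums of entries of the original terms, so they have polynomial size. □

## 5. Optimizing with Arbitrary Rational Right-Hand Sides

With a third scenario, the directions of the Benders cuts become rigid. A *simplex system* is the set of *roots* $p_a-p_b$, $a\ne b$, of affinely independent vectors $p_0,\dots,p_r$. It is unimodular in the lattice it generates.

**Lemma 9** *Let $E$ be a unimodular family with connected matroid. Let $\varphi$ be a homomorphism from its integer dependencies to a lattice spanned by a set $X$, and let $L_S$ be the image of the dependencies supported in $S$. Suppose that*

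$$L_{S_1}+L_{S_2}+L_{S_3}+\mathbb ZX'\ \text{ is pure for all }S_1,S_2,S_3\subseteq E,\ X'\subseteq X. \tag{6}$$

*Then the nonzero images of the signed circuits form a simplex system.*

Proof: We use induction on $|E|$; the claim is clear if $\dim\Gamma_E\le1$. Otherwise, by Lemma 1, $E=S\cup C$ with $S$ connected and $C$ an ear of $S$. Let the system of $S$ have vertices $p_a$, $a\in V=\{0,\dots,r\}$. For $A\subseteq V$, let $\Lambda_A$ be generated by the roots within $A$.

First, each $\Lambda_A$ equals $L_{S'}$ for some $S'\subseteq S$. Roots whose pairwise differences are roots share their positive end or share their negative end. So any simplex subsystem consists of all roots within some vertex set. For $|A|\ge2$, start from a circuit whose image is a root within $A$, and add ears inside $S$. By induction each ear adds at most one vertex. By Lemma 1 any desired vertex can be added.

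Second, let $w\in\Lambda_V$ be neither zero nor a root, with positive support $A$ and negative support $A'$. Modulo $\Lambda_A+\Lambda_{A'}$, it is a multiple of a root by an integer at least 2. So

$$\mathbb Zw+\Lambda_A+\Lambda_{A'}\ \text{ is not pure.} \tag{7}$$

If $L_E$ has rank $r$, then $L_E=\Lambda_V$ by purity. By (6) and (7), every circuit image is zero or a root, and we are done.

Suppose $L_E$ has rank $r+1$. Factoring out members of $X$ that form a basis of a complement, we may assume that $L_E$ is the whole lattice. Fix $e\in C\setminus S$, and give $\varphi(\lambda)$ the *height* $\lambda_e$. The vectors of height 0 form $\Lambda_V$. By (6) and (7), each member of $X$ is zero, a root, or of height $\pm1$. Change signs so that these heights are $+1$, and pick $\xi\in X$ of height 1.

Let $\Omega$ be the set of circuit images of height 1. Call two vectors *adjacent* if their difference is a root. By (6) and (7), every member of $\Omega$ is equal or adjacent to every member of $X$ of height 1. Moreover, $\Omega$ cannot contain both $\xi+p_a-p_b$ and $\xi+p_b-p_c$, since with $\Lambda_{\{a,c\}}$ they would violate (6). So there are disjoint $A,A'\subseteq V$ with

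$$\Omega\subseteq\{\xi\}\cup\{\xi+p_a-p_b:a\in A,\ b\in A'\}. \tag{8}$$

Each $\omega\in\Omega$, together with its neighbors in $\Omega$, spans $L_E$. To see this, take a circuit with image $\omega$ and any ear of it. Their union contains a second circuit through $e$. The two circuits through $e$ differ by a signed circuit of $S$, so their images are equal or adjacent. Now apply Lemma 1.

Thus each member of $\Omega$ has at least $r$ neighbors. If $r=0$ we are done. Otherwise, a member other than $\xi$ has at most $|A|+|A'|-1\le r$ possible neighbors in (8). Hence $A\cup A'=V$ and (8) is an equality. If $|A|=1$ or $|A'|=1$, the old roots and $\pm\Omega$ form a simplex system.

If both sets have at least two elements, only $\xi$ is equal or adjacent to all of $\Omega$. The other members of $X$ then have height 0 and span $\Lambda_V$. One of them is $\pm(p_a-p_b)$ with $a\in A$ and $b\in A'$. Choose $a'\in A\setminus\{a\}$ and $b'\in A'\setminus\{b\}$. By (7), this member and the three circuit images
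$$\xi+p_a-p_{b'},\qquad \xi+p_{a'}-p_b,\qquad p_{a'}-p_{b'}$$
generate a lattice that is not pure, contradicting (6). □

The system can be computed in polynomial time. Applying the proof of Lemma 1 to fundamental circuits gives a spanning set of ears. Whenever the rank grows, $\Omega$ is found as one of its members together with that member's $r$ neighbors.

**Theorem 4** *If $B_3$ is TU, then (1)–(3) can be solved in polynomial time for every $K$ and all rational data.*

Proof: Let $E_1,\dots,E_s$ be the components of $U\setminus X$ modulo $F$. They partition the recourse variables and the rows that contain them. For a dependency $\lambda$ modulo $F$, put $\varphi(\lambda)=\sum_u\lambda_uu$. The lattice in (6) is the intersection of $F$ with $\mathbb Z(S_1^1\cup S_2^2\cup S_3^3\cup X')$, so it is pure. By Lemma 9, each $E_j$ gives a simplex system $R_j$.

We claim that $X\cup R_1\cup\dots\cup R_s$ is unimodular. We show by induction on $j$ that (6) holds for $X'\subseteq X\cup R_1\cup\dots\cup R_j$ and $S_i\subseteq E_{j+1}\cup\dots\cup E_s$. Given such sets, let $L'$ be the lattice in (6) with the generators from $R_j$ left out. By the induction hypothesis, $L'$ is pure and Lemma 9 applies to $E_j$ modulo $L'$. The nonzero images of $R_j$ thus form a simplex system that generates a pure lattice. Adding any members of $R_j$ to $L'$ therefore preserves purity.

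Unboundedness is handled as in Theorem 3, so we may confine all variables to an integer box of polynomial encoding length [15]. Round up the right-hand sides of rows that involve only $x$. Replace each other row by a penalty of $M$ times its violation. Let $D$ be a common denominator of the right-hand sides. For integer $x$ there is an optimal recourse with denominator $D$, so a suitable $M$ of polynomial size makes the penalties exact.

The cost of component $j$ in scenario $k$ is now a finite function
$$Q(x)=\min_y\sum_{u\in E_j}g_u\big(u(x,y)\big),$$
with each $g_u$ convex. Let $y,y'$ be optimal for $x,x'$, and put $\delta_u=u(x'-x,y'-y)$. Let $w$ be conformal to $x'-x$ on $R_j$. Every signed circuit $\lambda$ satisfies
$$\varphi(\lambda)w\le\max\{0,\varphi(\lambda)(x'-x)\}\le\sum_u\max\{0,\lambda_u\delta_u\}.$$
By (U2) and Farkas' lemma, there is a $v$ with $u(w,v)$ between $0$ and $\delta_u$ for all $u\in E_j$. Convexity of the $g_u$ gives
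$$Q(x+w)+Q(x'-w)\le Q(x)+Q(x').$$

When $(x',y')=(x,y)$, the construction changes no value $u(x,y)$. So $Q$ depends only on the coordinates $t_a=(p_a-p_0)x$. Choosing $w$ with coordinates $\lfloor(t'-t)/2\rfloor$ shows that $Q$ is $L^\natural$-convex on integer $t$.

Replace each $Q$ by the extension (L) of its values at integer $t$. This does not change the objective at integer $x$. The new objective is convex and piecewise linear, with pieces of polynomial size. Its value and a subgradient require at most $n_1+1$ linear programs per component and scenario. The ellipsoid method [9] therefore finds a minimizer in polynomial time.

The cell of this minimizer for $X\cup R_1\cup\dots\cup R_s$ is feasible and integral, and the objective is affine on it. Any vertex of the cell is an optimal first-stage decision. □

## 6. Limits of Total Unimodularity

One transportation model supplies all the lower bounds. Given a family of sets $\tau$ and capacities $b_v$ on their elements, consider

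$$\sum_{v\in\tau}y_{\tau v}\ge x_\tau\ \text{ for all }\tau,\qquad \sum_{\tau\ni v}y_{\tau v}\le b_v\ \text{ for all }v, \tag{9}$$

with $x,y\ge0$ and $x$ integer. Write all rows in the form $\ge$, and negate those of the second scenario. Then $B_2$ becomes the incidence matrix of a directed graph, so it is TU.

**Example 1** *Let the sets be the edges of any graph, and let $b_v=1/2$. Then $x_\tau\le1$, and $x_\tau=1$ exhausts both ends of $\tau$. The feasible $x$ are the matchings. So Theorem 3 includes maximum-weight matching.*

**Proposition 1** *Problem (1)–(3) with $B_2$ TU is strongly NP-hard for $K=1$ and any fixed denominator $D\ge3$. It is also strongly NP-hard for $K=2$ and half-integral right-hand sides.*

Proof: Let the sets in (9) be the triples of a three-dimensional matching instance, and maximize $\sum x_\tau$. Give the elements of the three classes the capacities $1/D$, $1/D$ and $(D-2)/D$. Then $x_\tau\le1$, and $x_\tau=1$ exhausts all three elements of $\tau$. So the feasible $x$ are the families of disjoint triples.

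For $K=2$, use the capacities $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. The first scenario enforces disjointness in the first two classes, and the second in the last two. □

Proof of Theorem 1: The case $D=1$ is linear programming. The other polynomial cases follow from Theorems 3 and 4. For $q\le2$ and $D\ge3$, use the first part of Proposition 1. For $q=1$ and $D=2$, view the two-scenario program of Proposition 1 as a single mixed-integer program with a TU matrix. □

**Corollary 1** *Among programs (1)–(3) whose own matrix $B_K$ is TU, those with $K\ge3$ are solvable in polynomial time for all rational data. Those with $K=1$, and those with $K=2$, are strongly NP-hard even for half-integral right-hand sides.*

Corollary 5 in the manuscript version of [11] states that the extensive form is TU whenever $T=I$ and $W$ is TU. This would place (9) under Theorem 4, but the statement does not hold in general.

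**Example 2** *Let $T=I_4$, and let $W$ be $I_3$ with a row of ones appended. Delete the column of $x_4$ from $B_3$. In scenario $k$, delete row $k$ and the column of $y_k$. The remaining $9\times9$ matrix has determinant $\pm2$.*

## 7. Conclusions

The extensive form provides a test of tractability even for deterministic mixed-integer programs. Total unimodularity with one scenario handles integral right-hand sides, with two it handles half-integral ones, and with three it handles all rational ones. Unless P = NP, none of these thresholds can be lowered.

The lower bounds concern whole classes of matrices, so subclasses that fail the test may still be tractable. Our algorithms establish polynomial solvability, and we have not evaluated them computationally. It would be useful to have an algorithm for the two-scenario case that avoids matroid decomposition.
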